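\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\scF}{\mathscr{F}}
\newcommand{\scD}{\mathscr{D}}
\newcommand{\scT}{\mathscr{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vlambda}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Span}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Identifying Markov chain choice models\\
from two arbitrary assortment sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
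\maketitle

\begin{abstract}
This paper determines exactly which assortment sizes identify the parameters of
a Markov chain choice model on $n\ge4$ products. Gupta and Hsu proved that two
consecutive sizes suffice, with $O(n^2)$ assortments. We show that any two sizes
$2\le s<r\le n$ suffice, with the sole exception of $(2,n)$, and that no single
size suffices for all models. If customers may abandon their search, then size
one is also allowed, and the sole exception is $(1,n)$. For $r<n$, an efficient
algorithm recovers the parameters from an explicit list of at most
$(n-1)^2/(r-1)+5n$ assortments, or $n^2/r+4n$ with abandonment. Both counts are
optimal up to the additive linear term. The model need not be generic: we require
only that offered products be bought with positive probability.
\end{abstract}

\section{Introduction}

A seller who must decide which products to display needs to know what customers
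do when their favorite product is missing. A discrete choice model supplies this
information by assigning purchase probabilities to each set of products, or
\emph{assortment}, that might be offered.

We study the Markov chain choice model (MCCM) of \citet{bgg}, in which a customer
walks randomly among the products until she finds one that is on offer or gives
up. The model contains the multinomial logit model and allows much richer
substitution patterns. Nevertheless, its optimal assortment can be found in
polynomial time \citep{bgg,ft}, and can be approximated under capacity
constraints \citep{dgsy}.

These optimization methods take the parameters as input, so the seller must first
decide which assortments to test. \citet{bgg} recover the parameters of a model
with $n$ products from the assortments of sizes $n-1$ and $n$. The work closest
to ours is that of \citet{gh}, who recover them from sizes $k$ and $k+1$ for any
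$2\le k\le n-1$, and show that $O(n^2)$ assortments are enough when $k\le n/2$.
Later work treats likelihood maximization \citep{st}, online learning
\citep{llhs}, panel data \citep{abl}, and designs with $O(\log n)$ assortments,
which predict well but are too small to identify an MCCM \citep{ymz}. Both
identification theorems above work by comparing an assortment with the same
assortment plus one product. They give no guarantee when the available sizes are
further apart, for instance when a seller has one display with four slots and
another with twelve.

In this paper, we show that the gap between the sizes does not matter. Apart from
one extreme pair, which provably fails, any two sizes larger than one determine
the parameters. We also construct families of assortments whose number is within
$O(n)$ of the minimum. When the larger size is $r<n$, this saves a factor of
order $r$ over the bound of \citet{gh}, even for consecutive sizes. The families
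are fixed in advance, and each works for every model in which offered products
sell. This is a stronger demand than working for almost every model, since models
of practical interest, such as logit models and sparse chains, form sets of
measure zero.

\section{Model and notation}

We use the model and basic notation of \citet{gh}. The products are
$\cN:=\{1,\dots,n\}$, where $n\ge4$, and $0$ stands for ``no purchase''. An
assortment is a nonempty set $S\subseteq\cN$. We write $S_+:=S\cup\{0\}$,
$S+i:=S\cup\{i\}$ and $S-i:=S\setminus\{i\}$.

A model consists of an initial distribution $\vlambda$ on $\cN_+$ and a
stochastic matrix $\vrho$ on $\cN_+$, with rows $\vrho_i$, such that
\begin{enumerate}
\item $\rho_{0,0}=1$;
\item $\rho_{i,i}=0$ for all $i\in\cN$;
\item the matrix $(\rho_{i,j})_{i,j\in\cN}$ is irreducible.
\end{enumerate}
A customer who is offered $S$ chooses the first state of $S_+$ that the chain
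visits. By irreducibility, there is such a state almost surely. Let $\pi(j,S)$ be
the probability that it is $j$, and let $\pi(j,S\mid k)$ be the same probability
for the chain started at $k$. We collect these in vectors
\[
 \vpi_S:=(\pi(j,S))_{j\in\cN_+},\qquad
 \vpi_S^k:=(\pi(j,S\mid k))_{j\in\cN_+},
\]
which vanish outside $S_+$. Only $\vpi_S$ is observable. For assortments
$T\subseteq S$, the strong Markov property at the first visit to $S_+$ gives
\begin{equation}\label{eq:markov}
 \vpi_T=\sum_{k\in S_+}\pi(k,S)\,\vpi_T^k .
\end{equation}

A model is \emph{leaky} if $\rho_{i,0}>0$ for at least one product $i$, and
\emph{closed} otherwise. It is \emph{$r$-positive} if $\pi(i,S)>0$ whenever
$|S|=r$ and $i\in S$. By Equation~\eqref{eq:markov}, the same then holds for all
smaller assortments. In particular, $n$-positivity says that $\lambda_i>0$ for
all $i\in\cN$, and implies $r$-positivity for every $r$.

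Some condition of this kind is needed, since nothing can be learned about $\vrho$
when $\lambda_0=1$. Ours is the one implicit in \citet{gh}: their algorithm for
sizes $r-1$ and $r$ divides by $\pi(i,S)$ for every $S$ of size $r$ and every
$i\in S$.

A family $\scF$ of assortments \emph{identifies} a class of models if any two
distinct models in the class have different vectors $\vpi_S$ for some
$S\in\scF$.

\section{Main results}

Our first theorem gives recovery from two arbitrary sizes.

\begin{theorem}\label{thm:main}
Let $1\le s<r\le n$. In each of the following cases, there is an explicit family
$\scF$ of assortments of sizes $s$ and $r$ such that Algorithm~\ref{alg:main},
given $(\vpi_S)_{S\in\scF}$, returns $\vlambda$ and $\vrho$ in
$\operatorname{poly}(n)$ arithmetic operations.
\begin{enumerate}
\item[(a)] The model is $r$-positive, $s\ge2$, and $(s,r)\ne(2,n)$. If $r<n$,
then
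\[ |\scF|\le\frac{(n-1)^2}{r-1}+5n. \]
\item[(b)] The model is $r$-positive and leaky, and $(s,r)\ne(1,n)$. If $r<n$,
then
\[ |\scF|\le\frac{n^2}{r}+4n. \]
\end{enumerate}
In each case $\scF$ depends only on $n$, $s$ and $r$, and $|\scF|=O(n^2/s)$ if
$r=n$.
\end{theorem}

The case $s=r-1$ of part (a) contains the theorem of \citet{gh}. The next result
shows that the list of sizes is complete, and that the counts for $r<n$ are
optimal up to the additive terms.

\begin{theorem}\label{thm:lower}
Let $R\subseteq\{1,\dots,n\}$ have largest element $r$.
\begin{enumerate}
\item[(a)] The assortments with sizes in $R$ identify the $r$-positive models if
and only if $R\setminus\{1\}$ has at least two elements and is not $\{2,n\}$. In
that case, every identifying subfamily has at least $(n^2-n-1)/(r-1)$ members.
\item[(b)] They identify the leaky $r$-positive models if and only if $R$ has at
least two elements and is not $\{1,n\}$. In that case, every identifying
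subfamily has at least $n^2/r$ members.
\end{enumerate}
The negative statements hold already for $n$-positive models.
\end{theorem}

Although a second size is necessary, very few assortments of that size are
needed.

\begin{theorem}\label{thm:cover}
Let $2\le r\le n-1$, and let $\scF$ contain all assortments of size $r$. Then
$\scF$ identifies the leaky $n$-positive models if and only if every product
belongs to some member of $\scF$ whose size is not $r$.
\end{theorem}

For example, these models are identified by all pairs together with
$\lceil n/3\rceil$ triples that cover $\cN$, and also by all pairs together with
the single assortment $\cN$.

The algorithm works with the linear spans of the observed vectors. Let $\ve_i$ be
the $i$-th coordinate vector. As in \citet{gh}, put $\va_i:=\ve_i-\vrho_i$ for
$i\in\cN$. This vector has coordinate sum $0$ and $i$-th coordinate $1$. For
nonempty $C\subseteq\cN$, define
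\[
 L_C:=\Span\{\va_i:i\in\cN\setminus C\},\qquad U_C:=\Span\{\vlambda\}+L_C .
\]
The standard balance equations of the model \citep[see][]{ft} connect these
spaces to the data.

\begin{lemma}\label{lem:flow}
Let $g_S(i)$ be the expected number of visits to $i$ before the chain reaches
$S_+$. Then
\[ \vpi_S=\vlambda-\sum_{i\in\cN\setminus S}g_S(i)\,\va_i . \]
In particular, $\vpi_S\in U_C$ whenever $C\subseteq S$.
\end{lemma}
\begin{proof}
The expected number of visits to a state $k$, up to and including the time of
choice, is $\lambda_k+\sum_{i\in\cN\setminus S}g_S(i)\rho_{i,k}$. It equals
$\pi(k,S)$ if $k\in S_+$, and $g_S(k)$ otherwise. This is the $k$-th coordinate
of the claim.
\end{proof}

We say that $\scF$ \emph{spans at} $C$ if
\[ \Span\{\vpi_S:S\in\scF,\ S\supseteq C\}=U_C . \]
Algorithm~\ref{alg:main} computes such spans and intersects them to isolate the
parameters.\footnote{Fitting one hyperplane per item, from the subsets that
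contain it, has a precedent in ecology, where it is used to infer
Lotka--Volterra interactions from equilibria \citep{xiao,mma}.} It uses a set $H$
of anchor products, with $H=\{n\}$ in Theorem~\ref{thm:main}(a) and $H=\emptyset$
in Theorem~\ref{thm:main}(b). Every step is carried out by Gaussian elimination.
The difficulty is to find a small family that spans at the required sets for
every model.

\begin{algorithm}[t]
\renewcommand\algorithmicrequire{\textbf{input}}
\caption{Parameter recovery by intersecting spans}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A set $H\in\{\emptyset,\{n\}\}$ and the vectors $(\vpi_S)_{S\in\scF}$.
\STATE Let $M:=\cN\setminus H$. For each $j\in M$, compute
 $V_j:=\Span\{\vpi_S:S\in\scF,\ S\supseteq H+j\}$.
\STATE Let $\hat\vlambda$ be the vector in $\bigcap_{j\in M}V_j$ with coordinate
 sum $1$.
\STATE For each $i\in M$, let $\hat\va_i$ be the vector in
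 $\bigcap_{j\in M-i}V_j$ with coordinate sum $0$ and $i$-th coordinate $1$.
\IF{$H=\{n\}$}
\STATE For each $S\in\scF$ with $n\notin S$, compute
 $Y_S:=\Span(\{\vpi_S-\hat\vlambda\}\cup\{\hat\va_i:i\in M\setminus S\})$.
\STATE Let $\hat\va_n$ be the vector in the intersection of these spaces with
 $n$-th coordinate $1$.
\ENDIF
\RETURN $\hat\vlambda$ and the rows $\hat\vrho_0:=\ve_0$ and
 $\hat\vrho_i:=\ve_i-\hat\va_i$ for $i\in\cN$.
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thm:main}}

We begin with part (b), where no anchor is needed. The lemmas are stated for
general models, so that they can be reused for part (a).

\subsection{The case of leaky models}

\subsubsection{Proof strategy}

The intersections in the algorithm are controlled by the following standard fact.

\begin{lemma}\label{lem:indep}
Let $J\subseteq\cN$. If $J\ne\cN$ or the model is leaky, then $\vlambda$ and the
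vectors $(\va_i)_{i\in J}$ are linearly independent.
\end{lemma}
\begin{proof}
In either case, irreducibility implies that the chain leaves $J$ almost surely
from every starting point. The principal submatrix of $I-\vrho$ on $J$ is
therefore invertible, so the $\va_i$ with $i\in J$ are independent. Their
coordinate sums are $0$, whereas that of $\vlambda$ is $1$.
\end{proof}

To prove that a family spans at $C$, we examine a vector $\vx\in\R^{\cN_+}$
orthogonal to the relevant $\vpi_S$. It helps to view $\vx$ as a list of prices,
which may be negative. For an assortment $S$ and a product $k\notin S$, define
the \emph{revenue} and the \emph{margin}
\[
 f(S):=\ip{\vpi_S}{\vx},\qquad \delta_S(k):=x_k-\ip{\vpi_S^k}{\vx}.
\]
The margin is the gain from selling $k$ to a customer who would otherwise move on
from $k$ to $S_+$. It is the externality-adjusted price of \citet{dgsy}.

\begin{lemma}\label{lem:dual}
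Let $C\ne\emptyset$. Suppose that every $\vx$ whose revenue vanishes on
$\{S\in\scF:S\supseteq C\}$ satisfies
\begin{equation}\label{eq:goal}
 f(C)=0\qquad\text{and}\qquad \delta_C(k)=0\quad\text{for all }k\in\cN\setminus C.
\end{equation}
Then $\scF$ spans at $C$.
\end{lemma}
\begin{proof}
For such an $\vx$, we have $x_k=\ip{\vpi_C^k}{\vx}$ for all $k\in\cN_+$; for
$k\in C_+$ this holds because $\vpi_C^k=\ve_k$. If $i\in\cN\setminus C$, then
$\vpi_C^i=\sum_k\rho_{i,k}\vpi_C^k$, and hence $\ip{\va_i}{\vx}=0$. Likewise,
$\vpi_C=\sum_k\lambda_k\vpi_C^k$ gives $\ip{\vlambda}{\vx}=f(C)=0$. So every
vector orthogonal to $\{\vpi_S:S\in\scF,\ S\supseteq C\}$ is orthogonal to $U_C$,
and the span of this set contains $U_C$. Lemma~\ref{lem:flow} gives the reverse
inclusion.
\end{proof}

We establish Equation~\eqref{eq:goal} by a sign argument. Zero revenue on
assortments of one size forces many margins to have the same sign. Passing to the
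other size changes the revenue by a positive combination of these margins. No
cancellation can occur, however far apart the sizes are, so the margins must
vanish.

\subsubsection{Linear equations from nested assortments}

Part (a) of the next lemma is the revenue decomposition of \citet{dgsy}. Part (b)
is a form of the nonnegativity of inverse M-matrices. A similar sign principle
appears in the study of linear complementarity problems with K-matrices
\citep{ffgl}.

\begin{lemma}\label{lem:margin}
Let $T\subseteq S$ be assortments.
\begin{enumerate}
\item[(a)] $f(S)-f(T)=\sum_{k\in S\setminus T}\pi(k,S)\,\delta_T(k)$.
\item[(b)] There is a nonnegative matrix $G$, indexed by $S\setminus T$ and with
diagonal entries at least $1$, such that
\[
 \delta_T(i)=\sum_{k\in S\setminus T}G_{i,k}\,\delta_{S-k}(k)
 \qquad\text{for all }i\in S\setminus T .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Equation~\eqref{eq:markov},
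$f(S)-f(T)=\sum_{k\in S_+}\pi(k,S)(x_k-\ip{\vpi_T^k}{\vx})$. The terms with
$k\in T_+$ vanish, which proves (a).

This argument is valid for every initial distribution. Apply it to the chain
started at $i\in S\setminus T$ and the assortments $T\subseteq S-i$. The result
is
\[
 \delta_T(i)-\delta_{S-i}(i)=\sum_{k\in S\setminus T}Q_{i,k}\,\delta_T(k),
 \qquad Q_{i,k}:=\pi(k,S-i\mid i),
\]
where $Q_{i,i}=0$. The $i$-th row sum of $Q^t$ is the probability that the chain
started at $i$ passes at least $t$ times from one state of $S\setminus T$ to a
different one, possibly through states outside $S_+$, before it reaches $T_+$.
This takes at least $t$ steps, and $T_+$ is reached almost surely, so $Q^t\to0$.
Thus $G:=(I-Q)^{-1}=\sum_{t\ge0}Q^t$ has the stated properties.
\end{proof}

\subsubsection{Linear equations from two sizes}

The first form of the sign argument takes place inside a set $W$ of $r+1$
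products. The set $W$ itself is never offered.

\begin{lemma}\label{lem:seed}
Suppose that the model is $r$-positive, $\emptyset\ne C\subseteq W\subseteq\cN$,
and $|W|=r+1$. Let $\scT$ be a nonempty family of subsets of $W$, each of size
less than $r$, whose intersection is $C$. If
\[
 f(W-i)=0\quad\text{for all }i\in W\setminus C,\qquad
 f(T)=0\quad\text{for all }T\in\scT,
\]
then $f(C)=0$ and $\delta_C(k)=0$ for all $k\in W\setminus C$.
\end{lemma}
\begin{proof}
For $i\in W\setminus C$, let $y_i:=\delta_{W-i}(i)$. Lemma~\ref{lem:margin}(a)
gives
\[ \pi(i,W)\,y_i=f(W)-f(W-i)=f(W). \]
If $f(W)\ne0$, then every $y_i$ has the sign of $f(W)$. If $f(W)=0$, then
$y_i\ne0$ requires $\pi(i,W)=0$. This cannot happen for two distinct indices $i$
and $i'$, because Equation~\eqref{eq:markov} and $r$-positivity give
\[ 0<\pi(i,W-i')=\pi(i,W)+\pi(i',W)\,\pi(i,W-i'\mid i'). \]
So in this case at most one $y_i$ is nonzero. In both cases, after replacing
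$\vx$ by $-\vx$ if necessary, we have $y_i\ge0$ for all $i\in W\setminus C$.

Suppose that $y_p>0$ for some $p\in W\setminus C$. Choose $T\in\scT$ with
$p\notin T$. Since $|W\setminus T|\ge2$, we can also choose $i\in W\setminus T$
with $i\ne p$. Lemma~\ref{lem:margin}(b), applied to $T\subseteq W$, shows that
$\delta_T(k)\ge y_k\ge0$ for all $k\in W\setminus T$. Then
Lemma~\ref{lem:margin}(a), applied to $T\subseteq W-i$, yields
\[ 0=f(W-i)-f(T)\ge\pi(p,W-i)\,y_p>0, \]
a contradiction.

Hence all $y_i$ vanish. Lemma~\ref{lem:margin}(b), applied to $C\subseteq W$,
now gives $\delta_C(k)=0$ for all $k\in W\setminus C$. Finally,
Lemma~\ref{lem:margin}(a) gives $f(C)=f(T)=0$ for any $T\in\scT$.
\end{proof}

When $r=n$, there is no set of $r+1$ products. For that case, and for
Theorem~\ref{thm:cover}, we use a second form of the argument.

\begin{lemma}\label{lem:swap}
Suppose that the model is $n$-positive and
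$\emptyset\ne C\subsetneq B\subsetneq\cN$. Let $\Gamma$ be a connected bipartite
graph with parts $B\setminus C$ and $\cN\setminus B$. Let $T\supseteq C$ be a
proper subset or a proper superset of $B$. If $f(B)=f(T)=0$, and $f(B-i+k)=0$ for
every edge $(i,k)$ of $\Gamma$, then Equation~\eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
Put $z_i:=\delta_{B-i}(i)$ for $i\in B\setminus C$ and $z_k:=\delta_B(k)$ for
$k\in\cN\setminus B$. Take an edge $(i,k)$ and let $W:=B+k$. Since
$f(W-i)=f(W-k)=0$, Lemma~\ref{lem:margin}(a) gives
\[ \pi(i,W)\,\delta_{W-i}(i)=f(W)=\pi(k,W)\,z_k . \]
Both probabilities are positive, so $\delta_{W-i}(i)$ and $z_k$ have the same
sign in $\{-,0,+\}$. By Lemma~\ref{lem:margin}(b), applied to $B-i\subseteq W$,
the number $z_i=G_{i,i}\,\delta_{W-i}(i)+G_{i,k}\,z_k$ has this sign too. As
$\Gamma$ is connected, all the numbers $(z_i)_{i\in\cN\setminus C}$ have one
sign.

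Suppose that this sign is nonzero. We may take it to be positive. If
$T\supsetneq B$, then
\[ f(T)-f(B)=\sum_{k\in T\setminus B}\pi(k,T)\,z_k>0 . \]
If $T\subsetneq B$, then the two parts of Lemma~\ref{lem:margin} give
\[
 f(B)-f(T)=\sum_{i\in B\setminus T}\pi(i,B)\,\delta_T(i)
 \ge\sum_{i\in B\setminus T}\pi(i,B)\,z_i>0 .
\]
Both contradict $f(B)=f(T)$, so all the $z_i$ vanish.

By Lemma~\ref{lem:margin}(b), $\delta_C$ vanishes on $B\setminus C$, and by part
(a), $f(C)=f(B)=0$. Each $k\in\cN\setminus B$ lies on an edge $(i,k)$. With
$S:=B-i+k$, part (a) gives $0=f(S)-f(C)=\pi(k,S)\,\delta_C(k)$, so
$\delta_C(k)=0$.
\end{proof}

\subsubsection{Choice of assortments}

Let $H$ be $\emptyset$ or $\{n\}$, and put
\[ M:=\cN\setminus H,\qquad m:=|M|,\qquad s':=s-|H|,\qquad r':=r-|H|. \]
In either part of Theorem~\ref{thm:main}, the conditions on the sizes say that
$1\le s'<r'\le m$ and $(s',r')\ne(1,m)$. We construct a family $\scD$ of subsets
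of $M$ of sizes $s'$ and $r'$.

Suppose first that $r<n$, so that $2\le r'<m$. Partition $M$ into
$q:=\lfloor m/r'\rfloor$ \emph{groups} of size $r'$ and a remainder $E$ with
$|E|<r'$. Fix a set $D$ of size $r'-1$ with $E\subseteq D\subseteq M$. The family
$\scD$ consists of the following sets.
\begin{enumerate}
\item[(D1)] For each group $A$, and also for $A=D$, fix a set $W_A$ of size
$r'+1$ with $A\subseteq W_A\subseteq M$, and arrange it in a cycle. Take every
arc of this cycle with $r'$ elements and every arc with $s'$ elements.
\item[(D2)] For each unordered pair of distinct groups, write $A=\{u_t\}$ and
$A'=\{v_t\}$, with indices $t$ modulo $r'$. Take the $2r'$ sets
\[ A-u_t+v_t\qquad\text{and}\qquad A'-v_{t+1}+u_t . \]
\item[(D3)] For each group $A$ and each $k\in E$, take $A-u+k$ for two different
elements $u\in A$. Also take $D+k$ for each $k\in M\setminus W_D$.
\end{enumerate}
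The shift of the index in (D2) is responsible for the optimal leading term. As we
shall see, it makes each of these sets supply a new equation for every one of its
members.

Suppose next that $r=n$, so that $2\le s'<m$. In this case $\scD$ is as follows.
\begin{enumerate}
\item[(D4)] Cover $M$ by $\lceil m/(s'-1)\rceil$ subsets of size $s'-1$. For each
such subset $D$, fix distinct $b,b'\in M\setminus D$ and let $W_D:=D+b+b'$. Take
$W_D-i$ for each $i\in W_D$, and $D+k$ for each $k\in M\setminus W_D$. Finally,
take $M$ itself.
\end{enumerate}

\begin{lemma}\label{lem:design}
For every $r$-positive model and every $j\in M$, the family
$\scF_H:=\{H\cup S:S\in\scD\}$ spans at $H+j$.
\end{lemma}
\begin{proof}
Let $C:=H+j$, and suppose that $f$ vanishes on all members of $\scF_H$ that
contain $j$. By Lemma~\ref{lem:dual}, it is enough to prove
Equation~\eqref{eq:goal}.

If $r=n$, choose a set $D\ni j$ from the cover in (D4), and let
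$B:=H\cup(D+b)$. Let $\Gamma$ have the edges $(i,b')$ for all $i\in B\setminus C$
and $(b,k)$ for all $k\in\cN\setminus B$. This graph is connected. The sets $B$
and $\cN$, and the sets obtained from $B$ by exchanging along an edge, all belong
to $\scF_H$ and contain $j$. So Lemma~\ref{lem:swap} applies with $T=\cN$.

Now let $r<n$. Call a product $k$ \emph{settled} if $k\in C$ or $\delta_C(k)=0$.
Let $A_0$ be the group containing $j$, or $D$ if $j\in E$. The arcs of $W_{A_0}$
with $r'$ elements are the sets $W_{A_0}-i$. The arcs with $s'$ elements that
contain $j$ have intersection $\{j\}$. Indeed, deleting any other vertex from the
cycle leaves a path with $r'\ge s'$ vertices, and this path contains such an arc.
So Lemma~\ref{lem:seed} applies with $W=H\cup W_{A_0}$. It shows that $f(C)=0$
and that all of $W_{A_0}$ is settled.

For every $S\in\scD$ containing $j$, Lemma~\ref{lem:margin}(a) now reads
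\[ 0=\sum_{k\in S-j}\pi(k,H\cup S)\,\delta_C(k), \]
and all the coefficients are positive. Thus, if all members of $S$ but one are
settled, so is the last. We apply this rule repeatedly.

If $j\in E$, the sets $D+k$ settle all remaining products. Otherwise $j$ lies in
a group. Each $k\in E$ is then settled, since one of the two sets $A_0-u+k$ in
(D3) contains $j$. It remains to consider a pair $A,A'$ in (D2) that includes the
group of $j$.
\begin{itemize}
\item Suppose that $j=u_t$, so that $A$ is settled. For each $\ell\ne t$, the set
$A-u_\ell+v_\ell$ contains $j$ and settles $v_\ell$. The set $A'-v_{t+1}+u_t$
contains $j$ and, because $r'\ge2$, also $v_t$. It therefore settles $v_t$.
\item Suppose that $j=v_t$, so that $A'$ is settled. For each $\ell\ne t-1$, the
set $A'-v_{\ell+1}+u_\ell$ contains $j$ and settles $u_\ell$. The set
$A-u_t+v_t$ contains $j$ and $u_{t-1}$, and therefore settles $u_{t-1}$.
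\end{itemize}
Hence every product is settled.
\end{proof}

For Theorem~\ref{thm:main}(b), take $H=\emptyset$ and $\scF=\scF_H$. By
Lemma~\ref{lem:design}, the space $V_j$ in Algorithm~\ref{alg:main} is spanned by
$\vlambda$ and $(\va_i)_{i\in M-j}$. By Lemma~\ref{lem:indep}, $\vlambda$ and
$(\va_i)_{i\in M}$ are independent. Consequently,
\begin{equation}\label{eq:intersect}
 \bigcap_{j\in M}V_j=\Span\{\vlambda\},\qquad
 \bigcap_{j\in M-i}V_j=\Span\{\vlambda,\va_i\}\quad\text{for }i\in M.
\end{equation}
The normalizations in Steps 2 and 3 single out $\vlambda$ and $\va_i$. Since
$M=\cN$, the algorithm is correct in case (b).

\subsection{The general case}

In a closed model the vectors $\va_1,\dots,\va_n$ are dependent, which is why we
use an anchor. Take $H=\{n\}$, and let $\scF$ consist of $\scF_H$ and the $n-s$
intervals
\[ S_t:=\{t,\dots,t+s-1\},\qquad 1\le t\le n-s. \]
Lemma~\ref{lem:design} applies as before, and so does Lemma~\ref{lem:indep},
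because $M\ne\cN$. Hence Equation~\eqref{eq:intersect} holds, and the algorithm
finds $\vlambda$ and $\va_1,\dots,\va_{n-1}$.

The members of $\scF$ that avoid $n$ are the intervals $S_t$. Since $s+1\le r$,
we have $g_{S_t}(n)\ge\pi(n,S_t+n)>0$. Lemma~\ref{lem:flow} therefore gives
$Y_{S_t}=L_{S_t}$.

If two sets $C,C'\subseteq\cN$ intersect, the vectors
$(\va_i)_{i\in\cN\setminus(C\cap C')}$ are independent by Lemma~\ref{lem:indep},
and so $L_C\cap L_{C'}=L_{C\cup C'}$. Consecutive intervals intersect because
$s\ge2$, and the union of all the intervals is $M$. By induction,
\[ \bigcap_{t=1}^{n-s}Y_{S_t}=L_M=\Span\{\va_n\}. \]
Thus $\hat\va_n=\va_n$, and the algorithm is correct in case (a).

\subsection{Total number of assortments used}

Let $r<n$. Rules (D1), (D2) and (D3) contribute at most $2(q+1)(r'+1)$,
$q(q-1)r'$ and $2q|E|+m-r'-1$ sets, respectively. From $m=qr'+|E|$ we get
$q^2r'+2q|E|\le m^2/r'$. Therefore
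\[
 |\scD|\le\frac{m^2}{r'}+qr'+2q+(r'+1)+m\le\frac{m^2}{r'}+4m,
\]
where we used $2q\le qr'\le m$ and $r'+1\le m$. In case (b), this is $n^2/r+4n$.
In case (a), we have $m=n-1$ and $r'=r-1$, and there are fewer than $n$
additional intervals.

If $r=n$, then (D4) contributes at most $m\lceil m/(s'-1)\rceil+1$ sets, so
$|\scF|=O(n^2/s)$ in both cases. The algorithm thus performs polynomially many
Gaussian eliminations on matrices of polynomial size.
Theorem~\ref{thm:main} follows. \qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:cover}}

We use a standard consequence of Brouwer's invariance of domain theorem: a
continuous map from a nonempty open subset of $\R^d$ to $\R^{d'}$ cannot be
injective if $d'<d$. Choice probabilities are continuous functions of the
parameters, since they are obtained by inverting a nonsingular submatrix of
$I-\vrho$.

\subsection{Two obstructions to identification}

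The first obstruction is a shortage of observations.

\begin{lemma}\label{lem:count}
If $\scF$ identifies the leaky $n$-positive models, then
$\sum_{S\in\scF}|S|\ge n^2$. If $\scF$ identifies the closed $n$-positive models,
then $\sum_{S\in\scF}(|S|-1)\ge n^2-n-1$.
\end{lemma}
\begin{proof}
Any choice of the $n^2$ numbers $\lambda_i$ and $\rho_{i,k}$ (for $i,k\in\cN$,
$i\ne k$) in the interval $(0,1/n)$ defines a leaky $n$-positive model. Each
$\vpi_S$ is determined by $|S|$ of its coordinates. This proves the first claim.

For the second, consider the closed models with $\lambda_0=0$ in which all these
$n^2$ numbers are positive. They form a product of open simplices, of total
dimension $(n-1)+n(n-2)=n^2-n-1$. In these models $\pi(0,S)=0$, so $\vpi_S$ is
determined by $|S|-1$ coordinates.
\end{proof}

Lemma~\ref{lem:count} does not rule out a single size $r$, which usually supplies
far more than $n^2$ numbers. The second obstruction comes from symmetric models.

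\begin{lemma}\label{lem:single}
Fix a product $j$ and a size $r$.
\begin{enumerate}
\item[(a)] There are two distinct leaky $n$-positive models that agree on all
assortments of size $r$ and on all assortments that avoid $j$.
\item[(b)] There are two distinct closed $n$-positive models that agree on all
assortments of sizes $1$ and $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider models invariant under all permutations of $\cN-j$. Let $i$ and $i'$
denote distinct products other than $j$, and fix an assortment $S_0\ni j$ of size
$r$. By symmetry, $\pi(j,S_0)$ and $\pi(0,S_0)$ determine $\vpi_S$ for every
$S\ni j$ of size $r$.

(a) Let the five numbers $\lambda_j,\lambda_i,\rho_{i,j},\rho_{j,i},\rho_{i,i'}$
range over $(0,1/n)$. Delete from the trajectory all visits to $j$, and then all
immediate repetitions of a product. What remains is a symmetric Markov chain on
$\cN_+\setminus\{j\}$. Its initial probability at $i$ and its transition
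probability from $i$ to $i'$ are
\[
 \lambda_i+\lambda_j\rho_{j,i}\qquad\text{and}\qquad
 \frac{\rho_{i,i'}+\rho_{i,j}\rho_{j,i'}}{1-\rho_{i,j}\rho_{j,i}} .
\]
These two numbers determine $\vpi_S$ for every $S$ that avoids $j$. So all the
choice probabilities in question are determined by four continuous functions of
five free parameters, and such a map cannot be injective.

(b) The symmetric closed models with $\lambda_0=0$ have two free parameters,
$\lambda_j$ and $\rho_{i,j}$, which we let range over $(0,1)$. In these models,
the product in a singleton is always bought, the choice from an assortment that
avoids $j$ is uniform, and $\pi(0,S_0)=0$. So all the choice probabilities in
question are determined by the single continuous function $\pi(j,S_0)$, which
cannot be injective.
\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $R$ satisfies the condition in either part, then it contains two sizes to
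which the corresponding part of Theorem~\ref{thm:main} applies. The lower bounds
on the number of assortments follow from Lemma~\ref{lem:count}.

Suppose that the condition in (a) fails. If $R\setminus\{1\}$ has at most one
element, then Lemma~\ref{lem:single}(b) rules out identification. Otherwise
$R\setminus\{1\}=\{2,n\}$, and
\[ \sum_{S:\,|S|\in R}(|S|-1)=\binom n2+n-1<n^2-n-1 \]
because $n\ge4$. Then Lemma~\ref{lem:count} rules it out.

Suppose that the condition in (b) fails. If $|R|=1$, we use
Lemma~\ref{lem:single}(a). If $R=\{1,n\}$, the sizes of the available assortments
sum to $2n<n^2$, and we use Lemma~\ref{lem:count}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Necessity is Lemma~\ref{lem:single}(a). For sufficiency, fix a product $j$ and a
set $T\in\scF$ with $j\in T$ and $|T|\ne r$. Choose a set $B\ni j$ of size $r$
that contains $T$ or is contained in it. Every set $B-i+k$ with $i\in B-j$ and
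$k\in\cN\setminus B$ belongs to $\scF$ and contains $j$. Apply
Lemma~\ref{lem:swap} with $C=\{j\}$ and the complete bipartite graph. Together
with Lemma~\ref{lem:dual}, it shows that $\scF$ spans at $\{j\}$. Since $j$ was
arbitrary, Equation~\eqref{eq:intersect} holds with $M=\cN$, and
Algorithm~\ref{alg:main} with $H=\emptyset$ recovers the parameters.
\end{proof}

\section{Discussion}

Theorems~\ref{thm:main} and~\ref{thm:lower} settle which assortment sizes
identify the MCCM. A seller needs some variation in size, but never needs to
offer two assortments of which one is the other plus a single product. For two
sizes $s<r<n$, the theorems also determine the number of assortments up to
$O(n)$. A linear additive term cannot be avoided in general. If $s=1$ in the
leaky case, Lemma~\ref{lem:single}(a) forces all $n$ singletons to be offered.
Lemma~\ref{lem:count} then forces $(n^2-n)/r$ further assortments, for a total of
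at least $n^2/r+n/2$.

Our results concern exact choice probabilities. We have not analyzed the effect
of sampling error, and a family with the fewest assortments need not require the
fewest customers. It would also be useful to treat restrictions other than size,
such as quotas on product categories. Lemma~\ref{lem:swap} may help there, since
it asks only for a connected system of feasible exchanges and one nested pair of
assortments for each product.

\begin{thebibliography}{99}

\bibitem[Akcay et~al.(2026)]{abl}
Y.~Akcay, G.~Berbeglia, and Y.-S. Lin.
Estimation, prediction, and assortment optimization for Markov chain choice
models with panel data. arXiv:2607.09817, 2026.

\bibitem[Blanchet et~al.(2016)]{bgg}
J.~Blanchet, G.~Gallego, and V.~Goyal.
A Markov chain approximation to choice modeling.
\emph{Operations Research}, 64(4), 2016.

\bibitem[D\'esir et~al.(2020)]{dgsy}
A.~D\'esir, V.~Goyal, D.~Segev, and C.~Ye.
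Constrained assortment optimization under the Markov chain--based choice model.
\emph{Management Science}, 66(2), 2020.

\bibitem[Feldman and Topaloglu(2017)]{ft}
J.~B. Feldman and H.~Topaloglu.
Revenue management under the Markov chain choice model.
\emph{Operations Research}, 65(5), 2017.

\bibitem[Foniok et~al.(2009)]{ffgl}
J.~Foniok, K.~Fukuda, B.~G\"artner, and H.-J. L\"uthi.
Pivoting in linear complementarity: Two polynomial-time cases.
\emph{Discrete \& Computational Geometry}, 42, 2009. arXiv:0807.1249.

\bibitem[Gupta and Hsu(2017)]{gh}
A.~Gupta and D.~Hsu.
Parameter identification in Markov chain choice models.
In \emph{Algorithmic Learning Theory}, PMLR 76:330--340, 2017. arXiv:1706.00729.

\bibitem[Li et~al.(2025)]{llhs}
S.~Li, Q.~Luo, Z.~Huang, and C.~Shi.
Online learning for constrained assortment optimization under Markov chain choice
model. \emph{Operations Research}, 73, 2025.

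\bibitem[Maynard et~al.(2020)]{mma}
D.~S. Maynard, Z.~R. Miller, and S.~Allesina.
Predicting coexistence in experimental ecological communities.
\emph{Nature Ecology \& Evolution}, 4, 2020.

\bibitem[\c{S}im\c{s}ek and Topaloglu(2018)]{st}
A.~S. \c{S}im\c{s}ek and H.~Topaloglu.
An expectation-maximization algorithm to estimate the parameters of the Markov
chain choice model. \emph{Operations Research}, 66(3), 2018.

\bibitem[Xiao et~al.(2017)]{xiao}
Y.~Xiao, M.~T. Angulo, J.~Friedman, M.~K. Waldor, S.~T. Weiss, and Y.-Y. Liu.
Mapping the ecological networks of microbial communities.
\emph{Nature Communications}, 8, 2017.

\bibitem[Yu et~al.(2026)]{ymz}
X.~Yu, W.~Ma, and M.~Zhao.
Experimental assortments for choice estimation and nest identification.
arXiv:2602.16137, 2026.

\end{thebibliography}

\end{document}
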